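# Competing with Konno's Cuts in Fixed Rank and with Tuy's Cuts for Quadratics of Any Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bilinear program over two rational polytopes, with a matrix of rank $r\ge1$, a tolerance $\varepsilon\ge0$ and input length $L$. Let $N$ be the least number of Konno's cuts that can prove $\varepsilon$-optimality, allowing cuts on both polytopes, iterative improvement and branching. We give a deterministic algorithm that always stops with an $\varepsilon$-optimal solution after $N L^{O(r)}$ linear programs. For maximizing a convex quadratic of any rank over a rational polytope, we give a randomized algorithm in exact real arithmetic. With probability at least $0.9$ it stops at an exact optimum after $N' L^{O(1)}$ linear programs, where $N'$ is the size of the shortest exact optimality proof by Tuy's cuts or by conical or simplicial partitioning. Neither algorithm needs to know $N$ or $N'$.

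## 1. Introduction

Konno [15] solved bilinear programs by climbing to a locally best pair of vertices and then cutting it off, following Tuy's method for concave programming [25]. He could not guarantee convergence, but his test problems needed very few cuts. Since the problem is NP-hard already for a matrix of rank one [20], one cannot expect this on all instances. One can, however, ask for an algorithm that always stops and that is fast *whenever some sequence of cuts, however cleverly placed, is short*. We give two such algorithms.

**(A)** For bilinear programs of fixed rank, a deterministic algorithm is within a polynomial factor of the best run of Konno's method on every instance (Theorem 3.4). That run may know the optimum in advance, cut both polytopes, deepen the cuts against each other, and branch. The factor does not depend on the length of the run.

**(B)** For convex quadratic maximization, which is the symmetric bilinear program singled out in [15], a randomized form of mountain climbing is within a polynomial factor of the best exact proof by Tuy's cuts, conical or simplicial partitioning, or outer approximation (Corollary 4.5). Here the degree of the polynomial depends on *neither the dimension nor the rank*. The algorithm solves linear programs over the original constraints only. It works in exact real arithmetic and has a small probability of error.

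We do not settle the convergence of Konno's own algorithm, and our algorithms do not find the short sequence of cuts. Against Konno's cuts, both have an overhead that grows exponentially with the rank.

Earlier guarantees for these problems concern finite convergence [13, 22, 24], the depth of one cut [16, 21], worst-case approximation in fixed rank [19, 26], or randomly perturbed data [14]. Comparisons with the best certificate are known in Lipschitz optimization [5, 12] and for polytope approximation and covering [2, 7], at a cost exponential in the dimension. For resolution and for integer cutting planes, finding a proof polynomially close to the shortest is NP-hard [3, 11]. We know of no earlier result of type (A) or (B).

The proof of (A) uses nets of Macbeath regions [1, 2] and a product of volumes suggested by the duality of Funk geometry [8]. The new point is that this product adds up over cuts made on either side. The walk in (B) is simulated tempering [18], which was analyzed for Gaussian mixtures in [10] and is related to the backtracking walk of [23]. The new point there is that an unknown optimality proof supplies a Gaussian mixture dominating the weights of the walk, and that domination suffices.

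Section 2 describes what a run of cuts proves. Sections 3 and 4 establish (A) and (B). Section 5 gives examples that show the limits of (B).

## 2. Definitions and the Covers Generated by Cuts

We consider

$$\phi^*=\max\{\phi(x,y)=c_1^tx+c_2^ty+x^tCy \mid x\in X,\ y\in Y\}. \tag{2.1}$$

Here $X$ and $Y$ are nonempty polytopes, each given by linear constraints in at most $n$ variables, and $r=\operatorname{rank}C\ge1$. All data are rational. Their total length, including the tolerance $\varepsilon\ge0$, is $L$. We write $\phi_{\max}$ for the best value found so far.

A *simplex* is a nonempty set $\operatorname{conv}\{p_i\}+\operatorname{cone}\{e_j\}$ whose *generators* $(p_i,1)$ and $(e_j,0)$ are linearly independent. It has at most $n+1$ generators and may be unbounded.

Let $X'$ and $Y'$ be the current regions in Konno's algorithm. A cut on $X'$ removes a simplex $\Delta$ such that $\phi\le\phi_{\max}+\varepsilon$ on $\Delta\times Y'$ [15, Theorem 3.3]. Cuts on $Y'$ are symmetric. The iterative improvement procedure recomputes each cut against the reduced opposite region. We count each recomputation as a cut.

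**Definition 2.1.** A *$\gamma$-cover* is a finite family of products $A_k\times B_k$ of closed sets such that

(i) their union contains $X\times Y$;

(ii) $\phi\le\gamma$ on each $A_k\times B_k$;

(iii) for each $k$, at least one of $A_k$ and $B_k$ is a simplex.

The least size of a $\gamma$-cover is denoted by $N(\gamma)$.

For $\gamma\ge\phi^*$ this number is finite, since we may triangulate $X$. It is nonincreasing in $\gamma$.

**Proposition 2.1.** Every terminating run of Konno's method with tolerance $\varepsilon$ computes at least $N(\phi^*+\varepsilon)$ cuts. This remains true if the run may branch by splitting either region.

*Proof.* Each cut gives a product satisfying (ii) and (iii) with $\gamma=\phi^*+\varepsilon$, after taking closures. This product contains all pairs that the cut discards. Branching discards no pair, and at termination all pairs have been discarded. ∎

## 3. A Deterministic Algorithm for Fixed Rank

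Fix a vertex $x_0$ of $X$. The vectors $C^t(x-x_0)$, $x\in X$, span a space of some dimension $d-1\le r$. Let the rows of a rational matrix $R$ be a basis of it, and write $C^t(x-x_0)=R^tu(x)$. Put

$$\hat x=(u(x),1),\qquad \hat y=(Ry,\ (c_2+C^tx_0)^ty).$$

Then $\phi(x,y)=c_1^tx+\hat x^t\hat y$ for $x\in X$, and the vectors $\hat x$, $x\in X$, span $\mathbb R^d$.

Given a level $\Gamma>\phi^*$, define for $x\in X$ and $y\in Y$

$$s(x,y)=\Gamma-\phi(x,y),\qquad a(x,y)=\frac{\hat x}{s(x,y)},\qquad \|e\|_y=\max_{x\in X}|a(x,y)^te|.$$

The last expression is a norm on $\mathbb R^d$, and we call its unit ball $E(y)$. It measures relative changes of slack:

$$\|\hat y'-\hat y\|_y\le t\iff |s(x,y')-s(x,y)|\le t\,s(x,y)\ \text{ for all }x\in X. \tag{3.1}$$

The algorithm will construct a net of $Y$ in these norms. We first show that any cover bounds the size of such a net. Let $\phi^*\le\gamma<\Gamma$ and $D=\max_{X\times Y}(\gamma-\phi)$. Let $m$ be a positive integer with

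$$(n+1)D\,2^{-m}\le\Gamma-\gamma, \tag{3.2}$$

and put $W=((n+1)m+1)^{r+2}$.

**Lemma 3.1.** Let $A\times B$ belong to a $\gamma$-cover. Then $B\cap Y$ can be partitioned into at most $W$ classes so that any $y,y'$ in the same class satisfy

$$s(x,y')\le2s(x,y)\quad\text{for all }x\in A\cap X. \tag{3.3}$$

*Proof.* We may assume that $A\cap X$ and $B\cap Y$ are nonempty. We first write, on $A\times B$,

$$\gamma-\phi(x,y)=\sum_i\alpha_i(x)\beta_i(y),\qquad \alpha_i,\beta_i\ge0,$$

with at most $n+1$ terms.

*Case 1: $A$ is a simplex.* The left side is linear in $(x,1)$. Let $\alpha_i(x)$ be the coefficients of $(x,1)$ in the generators, and let $\beta_i(y)$ be the value of the linear function at the $i$th generator. These values are nonnegative by (ii). Each $\beta_i$ is an affine function of $(Cy,c_2^ty)$, which lies in a space of dimension at most $r+1$.

*Case 2: $B$ is a simplex.* Exchange the roles of $x$ and $y$. The left side is a linear function of $(Cy,c_2^ty,1)$, which is the image of $(y,1)$ under a linear map of rank at most $r+2$. By Carathéodory's theorem for cones, we can choose the coefficients $\beta_i(y)$ so that at most $r+2$ are nonzero.

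In either case, delete the terms whose $\alpha_i$ vanishes on all of $A\cap X$. For the others, $\bar\beta_i=\sup_{B\cap Y}\beta_i$ is finite, and $\alpha_i(x)\bar\beta_i\le D$ on $A\cap X$. Let $t_i(y)$ be the number of $t\in\{1,\dots,m\}$ with $\beta_i(y)\le2^{-t}\bar\beta_i$. Classify $y$ by the vector $(t_i(y))_i$.

Within a class, $\beta_i(y')\le2\beta_i(y)+2^{-m}\bar\beta_i$. Hence

$$\gamma-\phi(x,y')\le2(\gamma-\phi(x,y))+(n+1)D2^{-m},$$

and (3.3) follows from (3.2).

In Case 1 the class is determined by membership in at most $(n+1)m$ halfspaces of a space of dimension at most $r+1$. This gives at most $((n+1)m+1)^{r+1}$ classes. In Case 2 at most $r+2$ of the $t_i(y)$ differ from $m$, which gives at most $W$ classes. ∎

**Theorem 3.2.** Let $0<\theta\le1$. If $y_1,\dots,y_q\in Y$ satisfy $\|\hat y_j-\hat y_i\|_{y_i}>\theta$ whenever $i<j$, then

$$q\le(d!)^2(24/\theta)^d\,W\,N(\gamma).$$

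*Proof.* Fix a smallest $\gamma$-cover. Define

$$K(y)=\bigcup_{x\in X}[0,a(x,y)],\qquad K_k(y)=\bigcup_{x\in A_k\cap X}[0,a(x,y)],$$

$$E_k(y)=\{e : |a^te|\le1\text{ for all }a\in K_k(y)\}.$$

The set $K(y)=\{t\hat x : x\in X,\ t\ge0,\ ts(x,y)\le1\}$ is convex, because $t\hat x$ and $ts(x,y)$ are linear in $(tx,t)$. By property (i) of a cover,

$$\operatorname{vol}K(y)\le\sum_{k:\,y\in B_k}\operatorname{vol}K_k(y). \tag{3.4}$$

Choose $d$ vectors of $K(y)$ with the largest absolute determinant $v$. Then $\operatorname{vol}K(y)\ge v/d!$. By Cramer's rule, the dual basis and its negative lie in $E(y)$, so $\operatorname{vol}E(y)\ge2^d/(d!\,v)$. Thus

$$\operatorname{vol}K(y)\operatorname{vol}E(y)\ge2^d/(d!)^2. \tag{3.5}$$

If $K_k(y)$ spans $\mathbb R^d$, make the same choice in it, with determinant $v_k$. Then $K_k(y)$ and $E_k(y)$ lie in parallelepipeds of volumes $2^dv_k$ and $2^d/v_k$, so

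$$\operatorname{vol}K_k(y)\operatorname{vol}E_k(y)\le4^d. \tag{3.6}$$

Next, the sets $\hat y_i+\frac\theta3E(y_i)$ are pairwise disjoint. Indeed, suppose that those with indices $i<j$ meet, and abbreviate $s_i=s(x,y_i)$. Then $|s_i-s_j|\le\frac\theta3(s_i+s_j)$ for every $x\in X$. This gives $s_j\le2s_i$ and then $|s_i-s_j|\le\theta s_i$, contrary to the hypothesis and (3.1).

Now fix $k$, a class $\mathcal C\subset B_k\cap Y$ from Lemma 3.1, and a point $z\in\mathcal C$. By (3.3), every $y\in\mathcal C$ satisfies

$$\hat y\in\hat z+E_k(z),\qquad E(y)\subset2E_k(z),\qquad K_k(y)\subset2K_k(z).$$

The disjoint sets belonging to the $y_i\in\mathcal C$ therefore lie in $\hat z+2E_k(z)$. If $K_k(z)$ spans $\mathbb R^d$, then (3.6) gives

$$\sum_{y_i\in\mathcal C}\operatorname{vol}K_k(y_i)\operatorname{vol}E(y_i)\le2^d\operatorname{vol}K_k(z)\,(6/\theta)^d\operatorname{vol}E_k(z)\le(48/\theta)^d.$$

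Otherwise the sum is zero. Adding over all classes and all $k$, and using (3.4) and (3.5), we obtain $q\,2^d/(d!)^2\le N(\gamma)\,W\,(48/\theta)^d$. ∎

For computation we replace $E(y)$ by a parallelepiped, using the exchange method of [4]. Start with vertices $x_1,\dots,x_d$ of $X$ for which the vectors $a_l=a(x_l,y)$ are independent, and let $e_1,\dots,e_d$ be the dual basis. If a vertex $x$ has $|a(x,y)^te_l|>2$, replace $x_l$ by $x$ and repeat. Each test consists of $2d$ linear fractional programs, which are linear programs by [6]. Each replacement more than doubles $|\det(a_1,\dots,a_d)|$. When no replacement is possible, the norm $|e|_y=\max_l|a_l^te|$ satisfies

$$|e|_y\le\|e\|_y\le2d\,|e|_y. \tag{3.7}$$

To *accept* a point $y$ will mean to append it to a list, to compute $|\cdot|_y$, and to update $\phi_{\max}$ by solving $\max_{x\in X}\phi(x,y)$. We write $|\cdot|_i$ for the norm of the $i$th listed point $y_i$. Let $\varepsilon>0$ and $\theta=1/(16d)$.

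**Algorithm 1 (Net Refinement)**

*Step 0.* Find a pair of vertices and initialize $\phi_{\max}$. Choose a positive integer $T=L^{O(1)}$ such that $2^T\varepsilon$ bounds the variation of $\phi$ on $X\times Y$. Set $\omega=2^T\varepsilon$.

*Step 1.* Set $\Gamma=\phi_{\max}+2\omega$. Empty the list and accept a vertex of $Y$.

*Step 2.* If all listed points have been processed, go to Step 3. Otherwise process a new point $y_i$ as follows, and repeat this step. Divide $\{p : |p-\hat y_i|_i\le3\theta\}$ into $(48d)^d$ boxes of side $\theta/(8d)$ in the norm $|\cdot|_i$. For each box in turn:

(a) Decide by linear programming whether it contains $\hat y$ for some $y\in Y$. If not, pass to the next box.

(b) Choose $y'\in Y$ with $\hat y'$ at $|\cdot|_i$-distance at most $\theta/(8d)$ from the box.

(c) Accept $y'$ if $|\hat y'-\hat y_h|_h>\theta$ for every listed $y_h$.

*Step 3.* Halve $\omega$. If $\omega=\varepsilon$, stop. Otherwise go to Step 1.

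The latitude in (b) serves only to permit rounding. A passage through Steps 1–3 is called a *stage*.

**Lemma 3.3.** Suppose that $\phi^*\le\phi_{\max}+\omega$ at the start of a stage. Then the stage accepts at most $N(\phi^*+\varepsilon)L^{O(r)}$ points, and the inequality holds again after $\omega$ is halved.

*Proof.* Put $\gamma=\phi^*+\varepsilon$. Since $\omega\ge2\varepsilon$, we have $\Gamma-\gamma\ge\omega-\varepsilon\ge\varepsilon$. Also $D\le2^{T+1}\varepsilon$. Hence (3.2) holds with $m=T+1+\lceil\log_2(n+1)\rceil$. By (c) and (3.7), Theorem 3.2 applies to the list. This proves the first assertion.

Consider the final list, and let $Y_0$ be the set of $y\in Y$ with $|\hat y-\hat y_h|_h\le2\theta$ for some $h$. It is closed and nonempty. We claim that it contains every $y\in Y$ with $|\hat y-\hat y_i|_i\le3\theta$ for some $i$.

For such a $y$, the box containing $\hat y$ produced a point $y'$ with $|\hat y'-\hat y|_i\le\theta/(4d)$. Whether or not $y'$ was accepted, some $h$ satisfies $|\hat y'-\hat y_h|_h\le\theta$. By (3.7),

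$$\|\hat y'-\hat y_i\|_{y_i}\le\tfrac{13}{32},\qquad\|\hat y'-\hat y_h\|_{y_h}\le\tfrac18.$$

Hence $\frac{19}{32}s(x,y_i)\le s(x,y')\le\frac98s(x,y_h)$ for all $x\in X$, and so $\|\cdot\|_{y_h}\le2\|\cdot\|_{y_i}$. It follows that $|\hat y-\hat y'|_h\le4d\,|\hat y-\hat y'|_i\le\theta$. This proves the claim.

Thus $Y_0$ is also open in the connected set $Y$, and $Y_0=Y$. Every $y\in Y$ therefore has an index $h$ with $\|\hat y-\hat y_h\|_{y_h}\le4d\theta=\frac14$. With the updated $\phi_{\max}$, we get for all $x\in X$

$$\Gamma-\phi(x,y)\ge\tfrac34\,s(x,y_h)\ge\tfrac34(\Gamma-\phi_{\max}).$$

Consequently $\phi^*\le\phi_{\max}+\frac14(\Gamma-\phi_{\max})\le\phi_{\max}+\omega/2$. ∎

**Theorem 3.4.** For every program (2.1) and every rational $\varepsilon\ge0$, a feasible pair of value at least $\phi^*-\varepsilon$ can be found deterministically with

$$N(\phi^*+\varepsilon)\,L^{O(r)}$$

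linear programs of size $L^{O(1)}$. The total number of bit operations is $N(\phi^*+\varepsilon)^2L^{O(r)}$.

*Proof.* First let $\varepsilon>0$. Lemma 3.3 proves correctness and bounds the number of accepted points in each of the $T$ stages.

To carry out (b), write the solution found in (a) as a convex combination of at most $n+1$ vertices of $Y$. Round the weights to $L^{O(1)}$ binary digits, keeping their sum equal to one. Since $s\ge\varepsilon$, one fixed precision meets the requirement of (b) throughout. All listed points, and hence all values of $\phi_{\max}$ and $\Gamma$, then have length $L^{O(1)}$.

The absolute determinants in the exchange method lie between $2^{-L^{O(1)}}$ and $2^{L^{O(1)}}$, so it makes $L^{O(1)}$ replacements. Each accepted point therefore costs $L^{O(r)}$ linear programs. The comparisons in (c) need no linear programs and account for the square in the bit bound.

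Now let $\varepsilon=0$. Choose $\varepsilon'=2^{-L^{O(1)}}$ smaller than every positive difference between values of $\phi$ at pairs of vertices, and run the algorithm with $\varepsilon'$. Two more linear programs lead to a pair of vertices that is at least as good, and this pair is optimal. Finally, $N(\phi^*+\varepsilon')\le N(\phi^*)$. ∎

Together with Proposition 2.1, this proves (A).

## 4. Randomized Mountain Climbing for Symmetric Programs

Now let $Y=X$ and

$$\phi(x,y)=\tfrac12\left(c^tx+c^ty+(Px)^tPy\right),\qquad\psi(x)=\phi(x,x)=c^tx+\tfrac12|Px|^2,$$

where $P$ has $r$ rows, $P^tP$ is rational, and $|\cdot|$ is the Euclidean norm. Since $\phi(x,y)\le\frac12(\psi(x)+\psi(y))$, problem (2.1) amounts to finding $\psi^*=\max_X\psi$. In this section we assume exact real arithmetic and exact Gaussian samples, and we count linear programs.

For $b\in\mathbb R^r$ define

$$F(b)=\max_{x\in X}\{c^tx+b^tPx\}-\tfrac12|b|^2=\max_{x\in X}\{\psi(x)-\tfrac12|b-Px|^2\}.$$

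Evaluating $F(b)$ takes one linear program over $X$ and yields a vertex $x$ with $\psi(x)\ge F(b)$. For $b=Py$, this is a step of Konno's mountain climbing. If $x^*$ is optimal and $b^*=Px^*$, then

$$F(b)\ge\psi^*-\tfrac12|b-b^*|^2. \tag{4.1}$$

**Definition 4.1.** A finite set $S\subset\mathbb R^r$ is a *$\gamma$-certificate* if, for each $x\in X$, there are weights $\lambda_s\ge0$ with sum one such that

$$Px=\sum_{s\in S}\lambda_ss,\qquad c^tx+\tfrac12\sum_{s\in S}\lambda_s|s|^2\le\gamma.$$

The least size of a $\gamma$-certificate is denoted by $M(\gamma)$.

Thus $M(\gamma)$ is the least number of values of the quadratic term from which $\psi^*\le\gamma$ follows by convexity. For example, simplicial branch and bound ends with simplices on whose feasible parts the affine interpolant of $\psi$ is at most $\gamma$. Outer approximation ends with a polytope containing $X$ whose vertices satisfy $\psi\le\gamma$. (See [13] for these methods.) In both cases, the images of the vertices under $P$ form a $\gamma$-certificate.

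**Lemma 4.1.** A finite set $S$ is a $\gamma$-certificate if and only if

$$F(b)\le\gamma-\tfrac12\min_{s\in S}|b-s|^2\quad\text{for all }b. \tag{4.2}$$

*Proof.* By linear programming duality, the least value of $\frac12\sum\lambda_s|s|^2$ over convex combinations representing $Px$ is

$$\sup_b\Big\{b^tPx-\max_{s\in S}\big(b^ts-\tfrac12|s|^2\big)\Big\}.$$

Both are $+\infty$ if there is no such combination. This quantity is at most $\gamma-c^tx$ for all $x\in X$ precisely when (4.2) holds. ∎

Let $Z\subset X$ be a nonempty set contained in a simplex $\Delta$. Call $Z$ a *Tuy piece* at level $\gamma$ if $\psi\le\gamma$ on $\Delta$. Call it a *Konno piece* if $\phi\le\gamma$ on $\Delta\times Z$.

A concavity cut, or a cone fathomed by one, discards a Tuy piece. The bilinear cuts of [16] discard Konno pieces. For any $\gamma$-cover, the nonempty sets $X\cap A_k\cap B_k$ are Konno pieces whose union is $X$.

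**Theorem 4.2.** If $X$ is the union of $N_1$ Tuy pieces and $N_2$ Konno pieces at level $\gamma$, then

$$M(\gamma)\le(n+1)N_1+\kappa N_2,\qquad\kappa=\min\{2^{n+1},(n+1)^{r+1}\}.$$

*Proof.* By Lemma 4.1, it suffices to find for each piece $Z$ a set of $n+1$, respectively $\kappa$, points such that for each $b$ one of them, $s$, satisfies

$$c^tx+b^tPx-\tfrac12|b|^2\le\gamma-\tfrac12|b-s|^2\quad\text{for all }x\in Z. \tag{4.3}$$

The left side is affine in $x$ and equals $\psi(x)-\frac12|b-Px|^2$. For a Tuy piece it is bounded above on $\Delta$, so it is largest at a vertex $p$ of $\Delta$. Then $s=Pp$ satisfies (4.3).

For a Konno piece, maximize the concave quadratic

$$c^tp+2b^tPp-\tfrac12|Pp|^2$$

over $p\in\Delta$. It is bounded above, because $c^tp+(Px)^tPp$ is bounded above on $\Delta$ for any fixed $x\in Z$. A quadratic that is bounded above on a polyhedron attains its maximum [9]. Choose a maximizer $p$ lying in a face $G$ of least dimension. For $x\in Z$, optimality of $p$ and the definition of a Konno piece give

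$$c^t(x-p)+(2b-Pp)^t(Px-Pp)\le0,\qquad c^tp+c^tx+(Pp)^tPx\le2\gamma.$$

Averaging these inequalities yields (4.3) with $Pp$ in place of $s$.

It remains to replace $Pp$ by a point that depends only on $G$. The point $p$ is in the relative interior of $G$. If a nonzero direction $e$ of $G$ had $Pe=0$, the quadratic would be constant along $p+te$, and we could move to a smaller face. Hence $P$ is injective on $\operatorname{aff}G$, and $\dim G\le r$.

On $\operatorname{aff}G$ we can therefore write $c^tp=a_G^tPp+\text{const}$. Then $Pp$ is the orthogonal projection of $2b+a_G$ onto $P(\operatorname{aff}G)$. That is, $Pp=2\Pi_Gb+w_G$, where the orthogonal projector $\Pi_G$ and the vector $w_G$ depend only on $G$. Since $I-2\Pi_G$ is a reflection,

$$|b-Pp|=|b-s_G|,\qquad s_G=(I-2\Pi_G)w_G.$$

The simplex has at most $\kappa$ nonempty faces of dimension at most $r$. ∎

We now construct an algorithm whose effort is governed by $M$. Let $\rho>0$ bound $|Px|$ on $X$, and put

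$$\tau_k=\rho^2\Big(1-\frac1{4r}\Big)^k,\qquad k=0,1,\dots$$

Let $g_k$ and $h_k$ be the centered Gaussian densities on $\mathbb R^r$ with covariances $\tau_kI$ and $(\tau_k-\tau_{k+1})I$. For a reference value $U$, define the weights

$$\mu_k(b)=(2\pi\tau_k)^{-r/2}\exp\big((F(b)-U)/\tau_k\big).$$

**Procedure Walk$(U,j)$.** The states are a root $o$, at level $-1$, and the pairs $(k,b)$ with $0\le k\le j$ and $b\in\mathbb R^r$. In each transition a fair coin proposes to raise or lower the level by one. If the proposed level exists, proceed as follows.

(a) From $o$, draw $b$ with density $g_0$ and move to $(0,b)$ with probability $\min\{1,\mu_0(b)/g_0(b)\}$.

(b) From $(0,b)$ toward the root, move with probability $\min\{1,g_0(b)/\mu_0(b)\}$.

(c) From $(k,b)$ toward level $k'\ge0$, draw $b'-b$ with density $h_{\min(k,k')}$ and move to $(k',b')$ with probability $\min\{1,\mu_{k'}(b')/\mu_k(b)\}$.

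In all other cases the state is unchanged. A transition needs at most one linear program. An *excursion* starts at $o$ and ends at the first later time at which the state is $o$.

**Lemma 4.3.**

(i) The expected length of an excursion is finite. For every $\gamma\ge\psi^*$ it is at most $1+M(\gamma)\sum_{k=0}^j e^{(\gamma-U)/\tau_k}$.

(ii) If $U\le\psi^*$, then with probability at least $1/(32(j+1))$ an excursion visits the set $\mathcal T=\{(j,b) : F(b)\ge U-r\tau_j\}$.

*Proof.* Let $\nu$ have mass one at $o$ and density $\mu_k$ on level $k$. It is a finite measure, because $F(b)\le\psi^*-\frac12\operatorname{dist}(b,PX)^2$. The walk is reversible with respect to $\nu$: the flux between levels $k$ and $k+1$, in either direction, has density $w_k/2$, where

$$w_{-1}(b)=\min\{g_0(b),\mu_0(b)\},\qquad w_k(b,b')=h_k(b-b')\min\{\mu_k(b),\mu_{k+1}(b')\}.$$

(i) Let $\Lambda$ be the length of an excursion. Start the walk with the invariant measure $\nu$. The event that the last visit to $o$ up to time $t$ occurs at time $t-i$ has measure $\Pr(\Lambda>i)$. These events are disjoint for $0\le i\le t$. Letting $t\to\infty$ gives

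$$\mathbb E\Lambda\le1+\sum_{k=0}^j\int\mu_k.$$

For a $\gamma$-certificate $S$, inequality (4.2) gives $\mu_k(b)\le e^{(\gamma-U)/\tau_k}\sum_{s\in S}g_k(b-s)$. This proves (i).

(ii) We use the flow argument behind Thomson's principle [17]. Let $H$ be the probability of reaching $\mathcal T$ before $o$, as a function of the starting state. Thus $H(o)=0$ and $H=1$ on $\mathcal T$. Write $H_k$ for its restriction to level $k$, and $\mathcal K$ for the transition operator. The probability to be estimated is $p=(\mathcal KH)(o)$.

The function $1-H$ vanishes on $\mathcal T$ and is harmonic outside $\mathcal T\cup\{o\}$. Hence $p=\int(1-H)(I-\mathcal K)(1-H)\,d\nu$, and by reversibility

$$2p=\int w_{-1}H_0^2+\sum_{k=0}^{j-1}\iint w_k\,\big(H_{k+1}(b')-H_k(b)\big)^2. \tag{4.4}$$

Put $g_k^*(b)=g_k(b-b^*)$. By (4.1) and $U\le\psi^*$, we have $\mu_k\ge g_k^*$. Define the probability densities

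$$f_{-1}=g_0^*,\qquad f_k(b,b')=h_k(b-b')\,g_{k+1}^*(b').$$

The marginals of $f_k$ are $g_k^*$ and $g_{k+1}^*$. Therefore

$$\int g_j^*H_j=\int f_{-1}H_0+\sum_{k=0}^{j-1}\iint f_k\,\big(H_{k+1}(b')-H_k(b)\big). \tag{4.5}$$

Under $g_j^*$, Markov's inequality gives $|b-b^*|^2\le2r\tau_j$ with probability at least $\frac12$. Such points belong to $\mathcal T$ by (4.1). So the left side of (4.5) is at least $\frac12$.

Using $1/\min\{\alpha,\beta\}\le1/\alpha+1/\beta$, we find

$$\int\frac{f_{-1}^2}{w_{-1}}\le1+e^{|b^*|^2/\tau_0}<4,$$

$$\iint\frac{f_k^2}{w_k}\le1+\iint\frac{h_k(b-b')\,g_{k+1}(b')^2}{g_k(b)}=1+\Big(\frac{\tau_k}{\tau_{k+1}}\Big)^r\le1+\frac43<4.$$

To check the equality, work in one coordinate with $\tau=\tau_k$ and $\tau'=\tau_{k+1}$. Integration over $b'$ gives $(4\pi\tau')^{-1/2}$ times the Gaussian density of variance $\tau-\tau'/2$. The ratio of that density to the one of variance $\tau$ has integral $\tau(4\pi/\tau')^{1/2}$. The product is $\tau/\tau'$.

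The Cauchy–Schwarz inequality, applied to (4.5) and combined with (4.4), now gives $\frac14\le2p\cdot4(j+1)$. ∎

The lemma shows that excursions are cheap as long as $U$ is not much below $\psi^*$. We therefore approach $\psi^*$ from above. Let $0<\eta\le\rho^2$ and $0<\delta\le\frac12$. Let $J$ be the least integer with $4r\tau_J\le\eta$, so that

$$1\le J\le\lceil4r\ln(4r\rho^2/\eta)\rceil.$$

Denote by $\psi_{\max}$ the best value among the vertices obtained in evaluating $F$.

**Algorithm 2 (Randomized Mountain Climbing)**

*Step 0.* Set $j=0$ and $U_0=F(0)+\rho^2/2$.

*Step 1.* Perform $\lceil32(j+1)\ln(J/\delta)\rceil$ independent excursions of Walk$(U_j-\tau_j,\,j)$.

*Step 2.* If $\psi_{\max}\ge U_j-(r+1)\tau_j$, set $U_{j+1}=U_j$. Otherwise set $U_{j+1}=U_j-\tau_j$.

*Step 3.* Increase $j$ by one. If $j=J$, return the best vertex found. Otherwise go to Step 1.

**Theorem 4.4.** Algorithm 2 stops almost surely. There is an event $\mathcal G$ of probability at least $1-\delta$ on which it returns a vertex of value at least $\psi^*-\eta$. The number $Q$ of linear programs satisfies

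$$\mathbb E[Q\,1_{\mathcal G}]=O\Big(M\big(\psi^*+\tfrac{\eta}{4r}\big)\,J^3\ln(J/\delta)\Big),$$

with an absolute implied constant.

*Proof.* Termination follows from Lemma 4.3(i).

At the start of stage $j$ we always have $\psi_{\max}\ge U_j-4r\tau_j$. This is clear for $j=0$. Both branches of Step 2 preserve it, since $4r\tau_{j+1}=(4r-1)\tau_j$ and $r+1\le4r-1$.

Let $\mathcal G$ be the event that $U_j\ge\psi^*$ for all $j\le J$. On $\mathcal G$ the final value is at least $\psi^*-4r\tau_J\ge\psi^*-\eta$. We have $U_0\ge\psi^*$ by (4.1). The inequality can first be lost in stage $j$ only if $U_j-\tau_j<\psi^*$ and no excursion visits $\mathcal T$. By Lemma 4.3(ii), this has conditional probability at most $\delta/J$. Thus $\Pr(\mathcal G)\ge1-\delta$.

Put $\gamma=\psi^*+\eta/(4r)$. For $j<J$ we have $\gamma\le\psi^*+\tau_j$. If $U_j\ge\psi^*$, the reference value $U=U_j-\tau_j$ therefore satisfies $\gamma-U\le2\tau_j\le2\tau_k$ for all $k\le j$. Given such a past, each excursion of stage $j$ has expected length at most $1+e^2(j+1)M(\gamma)$. Summing over excursions and stages completes the proof. ∎

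**Corollary 4.5.** For a convex quadratic of any rank over a rational polytope, Algorithm 2 with suitable $\rho,\eta,\delta$ stops at an exact maximizer after at most $M(\psi^*)L^{O(1)}$ linear programs over $X$, with probability at least $0.9$. The exponent is absolute.

In this bound $M(\psi^*)$ may be replaced by the number of Tuy cuts, cones or simplices in any exact optimality proof of the kinds described above, or by the number of vertices of a final outer approximation. It may also be replaced by $\kappa$ times the number of Konno cuts in an exact proof.

*Proof.* Take $\rho=2^{L^{O(1)}}$ and $\delta=0.05$. Take $\eta=2^{-L^{O(1)}}$ smaller than every positive difference between values of $\psi$ at vertices. Then $J=L^{O(1)}$, and $M(\psi^*+\eta/(4r))\le M(\psi^*)$. Apply Markov's inequality to $Q1_{\mathcal G}$. The replacements follow from Theorem 4.2 and the remarks after Definition 4.1. ∎

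This proves (B).

## 5. Examples

**Example 5.1.** The exponential factor in Theorem 4.2 cannot be avoided when the rank is unrestricted. Let $n=2k\ge8$, $X=\{x\in[0,1]^n : \sum x_i\le k\}$, and

$$2\phi(x,y)=x^ty+\Big(\sum x_i-2\Big)\Big(\sum y_i-2\Big).$$

Up to a constant, this has the form of Section 4. The vertices of $X$ are the 0–1 vectors with $t\le k$ ones, and at such a vertex $2\psi=t+(t-2)^2$. There are thus $\binom nk$ maximizers, with $2\psi^*=k+(k-2)^2$. Their images under $P$ are distinct, and by (4.2) each belongs to every $\psi^*$-certificate. Hence $M(\psi^*)\ge\binom nk$.

On the other hand, $X$ lies in the simplex with vertices $0,ke_1,\dots,ke_n$, where the $e_i$ are the unit vectors. Each of these vertices $p$ satisfies $\phi(p,y)\le\psi^*$ for all $y\in X$. Once the optimal value is known, a single Konno cut at the origin therefore finishes the problem. Any exact proof by Tuy's cuts needs at least $\binom nk/(n+1)$ of them.

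**Example 5.2.** Algorithm 2 can be exponentially better than every proof by Tuy pieces. Let $X=\operatorname{conv}\{\pm e_i\}$ and $\psi(x)=\frac12|x|^2$. Then $M(\psi^*)=2n$, so the bound of Theorem 4.4 is polynomial in $n$ and $\ln(1/\eta)$.

The volume of $X$ is $2^n/n!$. A simplex on which $\psi\le\psi^*$ lies in the unit ball. Its volume is at most that of the regular inscribed simplex, which is less than $\sqrt{e(n+1)}/n!$. At least $2^n/\sqrt{e(n+1)}$ Tuy pieces are therefore needed.

**Example 5.3.** Result (B) does not extend to all convex objectives. On the same $X$, maximize $\sum|x_i|=\max\{x^ty : y\in[-1,1]^n\}$. The values at the $2n$ vertices prove by convexity that the maximum is one.

For $\sigma\in\{-1,1\}^n$, let $X_\sigma$ be the convex hull of $X$ and the point $(n+1)\sigma/n^2$. The maximum over $X_\sigma$ is $1+1/n$. The added point can maximize a nonzero linear function $b^tx$ only if $\sigma_ib_i>0$ for every $i$. One linear program thus distinguishes $X$ from at most one $X_\sigma$. An algorithm that sees the region only through linear optimization, and is correct with probability $0.9$ on all these regions, needs $\Omega(2^n)$ linear programs in expectation on $X$.

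It remains open whether an algorithm that reads the constraints explicitly can compete with Konno's cuts within a polynomial factor when the rank is unrestricted.

## References

[1] Abdelkader, A. and Mount, D.M. "Economical Delone Sets for Approximating Convex Bodies," Proceedings of SWAT, 2018.

[2] Arya, S., da Fonseca, G.D. and Mount, D.M. "Economical Convex Coverings and Applications," SIAM Journal on Computing, 53 (2024).

[3] Atserias, A. and Müller, M. "Automating Resolution is NP-Hard," Journal of the ACM, 67 (2020).

[4] Awerbuch, B. and Kleinberg, R. "Online Linear Optimization and Adaptive Routing," Journal of Computer and System Sciences, 74 (2008).

[5] Bachoc, F., Cesari, T. and Gerchinovitz, S. "Instance-Dependent Bounds for Zeroth-Order Lipschitz Optimization with Error Certificates," Proceedings of NeurIPS, 2021.

[6] Charnes, A. and Cooper, W.W. "Programming with Linear Fractional Functionals," Naval Research Logistics Quarterly, 9 (1962).

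[7] Clarkson, K.L. "Algorithms for Polytope Covering and Approximation," Proceedings of WADS, 1993.

[8] Faifman, D. "A Funk Perspective on Billiards, Projective Geometry and Mahler Volume," Journal of Differential Geometry, 127 (2024).

[9] Frank, M. and Wolfe, P. "An Algorithm for Quadratic Programming," Naval Research Logistics Quarterly, 3 (1956).

[10] Ge, R., Lee, H. and Risteski, A. "Beyond Log-Concavity: Provable Guarantees for Sampling Multi-Modal Distributions Using Simulated Tempering Langevin Monte Carlo," Proceedings of NeurIPS, 2018.

[11] Göös, M., Koroth, S., Mertz, I. and Pitassi, T. "Automating Cutting Planes is NP-Hard," Proceedings of STOC, 2020.

[12] Hansen, P., Jaumard, B. and Lu, S.-H. "On the Number of Iterations of Piyavskii's Global Optimization Algorithm," Mathematics of Operations Research, 16 (1991).

[13] Horst, R. and Tuy, H. Global Optimization: Deterministic Approaches, 3rd ed., Springer, Berlin, 1996.

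[14] Kelner, J.A. and Nikolova, E. "On the Hardness and Smoothed Complexity of Quasi-Concave Minimization," Proceedings of FOCS, 2007.

[15] Konno, H. "A Cutting Plane Algorithm for Solving Bilinear Programs," IIASA Research Memorandum RM-75-61, 1975; Mathematical Programming, 11 (1976).

[16] Konno, H. "Maximization of a Convex Quadratic Function under Linear Constraints," Mathematical Programming, 11 (1976).

[17] Lyons, R. and Peres, Y. Probability on Trees and Networks, Cambridge University Press, 2016.

[18] Marinari, E. and Parisi, G. "Simulated Tempering: A New Monte Carlo Scheme," Europhysics Letters, 19 (1992).

[19] Mittal, S. and Schulz, A.S. "An FPTAS for Optimizing a Class of Low-Rank Functions over a Polytope," Mathematical Programming, 141 (2013).

[20] Pardalos, P.M. and Vavasis, S.A. "Quadratic Programming with One Negative Eigenvalue is NP-Hard," Journal of Global Optimization, 1 (1991).

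[21] Qu, Z., Zeng, T. and Lou, Y. "Globally Solving Concave Quadratic Programs via Doubly Nonnegative Relaxation," arXiv:2302.05930, 2023.

[22] Sherali, H.D. and Shetty, C.M. "A Finitely Convergent Algorithm for Bilinear Programming Problems Using Polar Cuts and Disjunctive Face Cuts," Mathematical Programming, 19 (1980).

[23] Sinclair, A. and Jerrum, M. "Approximate Counting, Uniform Generation and Rapidly Mixing Markov Chains," Information and Computation, 82 (1989).

[24] Tawarmalani, M. "New Finite Relaxation Hierarchies for Concavo-Convex, Disjoint Bilinear Programs, and Facial Disjunctions," arXiv:2405.11068, 2024.

[25] Tuy, H. "Concave Programming under Linear Constraints," Soviet Mathematics, 5 (1964).

[26] Vavasis, S.A. "Approximation Algorithms for Indefinite Quadratic Programming," Mathematical Programming, 57 (1992).
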